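\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A One-Integral Proof of Azuma's Inequality\\ for Martingales with Subgaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Given random variables $X_1,X_2,\ldots$, write $\F_t$ for the $\sigma$-field
generated by the first $t$ of them, with $\F_0$ trivial. Integrable real random
variables $Z_1,Z_2,\ldots$ form a \emph{martingale difference sequence} if each
$Z_t$ is $\F_t$-measurable and $\E[Z_t\mid\F_{t-1}]=0$ almost surely.

When the differences are bounded, their average is controlled by a classical
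result \cite{Azuma,Hoeffding}, which we recall only for comparison:

\begin{theorem}[Azuma's Inequality]
If a martingale difference sequence satisfies $|Z_t|\leq b$ almost surely for
$t=1,\ldots,T$, then for every $\delta\in(0,1)$,
\[
\Pr\left(\frac{1}{T}\sum_{t=1}^{T}Z_t>b\sqrt{\frac{2\log(1/\delta)}{T}}\right)\leq\delta.
\]
\end{theorem}

Shamir \cite{Shamir} replaced boundedness by the assumption that both
conditional tails of $Z_t$ at level $a$ are at most $be^{-ca^2}$, where $b>1$,
and obtained the threshold $\sqrt{28b\log(1/\delta)/(cT)}$. The work lies in
bounding $\E[e^{sX}]$ for a centered variable $X$ with such tails. His proof
cuts the range of $X$ into intervals, and estimates the resulting series
separately for small and large $s$.

The other standard proofs of this step first convert the tail bound into a
moment condition. One can bound all the moments of $X$ and sum the exponential
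series \cite{BLM,RH}, or bound an exponential moment of $X^2$ and split into
cases according to $s$ \cite{Vershynin}. Li \cite{Li} carries out both with
explicit constants. The shortest version we know (see \cite{Rivasplata}) has no
cases, but takes three steps: the Taylor estimate
$e^x\leq 1+x+x^2e^{|x|}/2$, then Young's inequality to separate $s$ from $X$, and
then a tail integration to control an auxiliary moment such as
$\E[X^2e^{cX^2/2}]$. There is also a reduction to bounded differences \cite{AK},
but it loses a logarithmic factor.

This note shows that a tail integration is enough on its own, provided it is
applied to $e^{sX}-1-sX$ and the two tails are kept separate. Their
contributions then add up to a Gaussian integral over an interval of length
$s/c$, which we bound by that length. No series, case split in $s$,
symmetrization, Taylor remainder or auxiliary moment is needed. The argument
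proves Shamir's theorem with $4$ in place of $28$, and for a wider range of $b$:

\begin{theorem}[Azuma's Inequality for Martingales with Subgaussian Tails]
\label{thm:main}
Fix $b\geq 1/2$ and $c>0$. Assume that the martingale difference sequence
$Z_1,\ldots,Z_T$ satisfies, for each $t$ and each $a>0$, almost surely
\[
\Pr(Z_t>a\mid\F_{t-1})\leq be^{-ca^2}
\qquad\text{and}\qquad
\Pr(Z_t<-a\mid\F_{t-1})\leq be^{-ca^2}.
\]
Then for every $\delta\in(0,1)$,\footnote{For large $b$, a logarithmic
dependence on $b$ is known to be possible \cite[Thm.~2(c)]{Li}. It also follows
from the statement here. If $b\geq e$, any probability $p\leq be^{-ca^2}$
satisfies $p\leq p^{1/\log b}\leq e\cdot e^{-ca^2/\log b}$. Using the parameters
$(e,c/\log b)$ thus replaces $4b$ by $4e\log b$.}
\[
\Pr\left(\frac{1}{T}\sum_{t=1}^{T}Z_t>\sqrt{\frac{4b\log(1/\delta)}{cT}}\right)\leq\delta.
\]
\end{theorem}

\subsection*{Proof of \thmref{thm:main}}

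We first treat a single random variable.

\begin{lemma}\label{lem:mgf}
Fix $b\geq 1/2$ and $c>0$. If $\E[X]=0$, and both $\Pr(X>a)$ and $\Pr(X<-a)$ are
at most $be^{-ca^2}$ for all $a>0$, then
\[
\E[e^{sX}]\leq e^{bs^2/c}\qquad\text{for all } s>0.
\]
\end{lemma}

\begin{proof}
By the fundamental theorem of calculus,
\[
e^{sX}-1-sX=s\int_0^\infty
\Big((e^{sa}-1)\mathbf{1}_{\{X>a\}}+(1-e^{-sa})\mathbf{1}_{\{X<-a\}}\Big)\,da.
\]
The weights on the two indicators are nonnegative, and their sum is
$e^{sa}-e^{-sa}$. Take expectations, using Tonelli's theorem, $\E[X]=0$ and the
tail bounds. Then complete the squares, by writing
$\pm sa-ca^2=s^2/(4c)-cu^2$ with $u=a\mp s/(2c)$. This gives
\begin{equation}\label{eq:integral}
\E[e^{sX}]-1
~\leq~ bs\int_0^\infty(e^{sa}-e^{-sa})\,e^{-ca^2}da
~=~ bs\,e^{s^2/(4c)}\int_{-s/(2c)}^{s/(2c)}e^{-cu^2}du
~\leq~ \frac{bs^2}{c}\,e^{s^2/(4c)}.
\end{equation}
Put $y=bs^2/c$. Since $b\geq 1/2$, the right side of \eqref{eq:integral} is at
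most $ye^{y/2}\leq 2\sinh(y/2)\,e^{y/2}=e^y-1$.
\end{proof}

The passage from one variable to a martingale is the usual one.

\begin{proof}[Proof of \thmref{thm:main}]
Let $S_t=Z_1+\cdots+Z_t$, with $S_0=0$, and let $s>0$. Applying \lemref{lem:mgf}
to the conditional law of $Z_t$ given $\F_{t-1}$ yields\footnote{Outside one
null set, this law is centered and satisfies the tail bounds for all rational
$a>0$. It then satisfies them for all $a>0$, because tails are monotone and
$be^{-ca^2}$ is continuous.}
\[
\E[e^{sS_t}]
=\E\left[e^{sS_{t-1}}\,\E[e^{sZ_t}\mid\F_{t-1}]\right]
\leq e^{bs^2/c}\,\E[e^{sS_{t-1}}],
\]
so $\E[e^{sS_T}]\leq e^{Tbs^2/c}$ by induction. With
$\epsilon=\sqrt{4b\log(1/\delta)/(cT)}$ and $s=c\epsilon/(2b)$, Markov's
inequality gives
\[
\Pr(S_T>T\epsilon)\leq e^{-sT\epsilon+Tbs^2/c}=e^{-cT\epsilon^2/(4b)}=\delta.
\qedhere
\]
\end{proof}

\subsection*{Acknowledgements}

The form of the theorem and its reduction to a one-variable lemma are taken from
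\cite{Shamir}, and the last step is the Chernoff method as used in
\cite{Azuma,Hoeffding}. Subtracting the linear term from $e^{sX}$ and writing an
expectation as an integral of tails are both standard devices. In particular,
the moment generating function is estimated by a tail integral for large $s$ in
\cite[Sec.~3]{KOS}. A bound resembling \eqref{eq:integral} is proved for
nonnegative variables in \cite[Lemma~4]{KWS}, with a prefactor of order $s$
rather than the order $s^2$ needed here. For the related, stronger question of
sharp comparison in convex order under a tail bound, see \cite{DP,KC}. What this
note contributes is the short calculation in \eqref{eq:integral}, in which the
two tails together supply the factor $s^2$ for all $s>0$ at once.

\begin{thebibliography}{99}

\bibitem{AK}
A.~Attia and T.~Koren.
A general reduction for high-probability analysis with general light-tailed
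distributions. arXiv:2403.02873, 2024.

\bibitem{Azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{DP}
D.~Davis and S.~Power.
The sharp one-dimensional convex sub-Gaussian comparison constant.
arXiv:2604.03170, 2026.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KC}
E.~M.~Khribch and B.-E.~Ch\'erief-Abdellatif.
Convex order under a tail envelope. arXiv:2612.04017, 2026.

\bibitem{KOS}
Yu.~V.~Kozachenko, E.~Ostrovsky and L.~Sirota.
Relations between exponential tails, moments and moment generating functions for
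random variables and vectors. arXiv:1701.01901, 2017.

\bibitem{KWS}
O.~Ku\v{z}elka, Y.~Wang and S.~Schockaert.
VC-dimension based generalization bounds for relational learning.
arXiv:1804.06188, 2018.

\bibitem{Li}
Y.~Li.
A simple note on the basic properties of subgaussian random variables.
arXiv:2407.07348, 2024.

\bibitem{RH}
P.~Rigollet and J.-C.~H\"utter.
High-dimensional statistics. Lecture notes, arXiv:2310.19244, 2023.

\bibitem{Rivasplata}
O.~Rivasplata.
Subgaussian random variables: An expository note. Manuscript, 2012.

\bibitem{Shamir}
O.~Shamir.
A variant of Azuma's inequality for martingales with subgaussian tails.
arXiv:1110.2392, 2011.

\bibitem{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
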